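# Approximating the Shapley Values of Subgames with a Single k-Additive Game

Claude

*Autonomous unpublished manuscript*

## Abstract

A popular way to approximate Shapley values is to fit a $k$-additive surrogate game by weighted least squares. The full fit reproduces the Shapley values of the grand coalition for every $k$. We ask what it says about the Shapley values that arise once some players have left, as happens when features are discarded or data points are deleted. We prove that the same surrogate is the best predictor of its degree for the Shapley values of the subgames. Its squared error, summed over players and averaged over subgames, is at most $1/k$ times the fitting error, and this factor is exact. For games with payoffs in $[0,1]$, the worst-case error is $(\pi/2+o(1))/k$, whatever the number $n$ of players and however poor the fit. No other method improves on the rate. With $n^\tau$ evaluations for a non-integer $\tau>1$, the normalized minimax error over all adaptive algorithms tends to $1/\lfloor\tau\rfloor$, and a $\lfloor\tau\rfloor$-additive surrogate attains it. For bounded games, error $\varepsilon$ costs $n^{\Theta(1/\varepsilon)}$ evaluations.

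## 1 Introduction

Importance scores for features and data points are often obtained from a cooperative game. The entities of interest are the players, a model's prediction or performance is the payoff, and the Shapley value (Shapley 1953) divides this payoff among them. Its exact computation involves all $2^n$ coalitions, so in practice it is estimated from a limited budget of evaluations.

Pelegrina, Kolpaczki, and Hüllermeier (2026) spend this budget on fitting a $k$-additive game, in which at most $k$ players interact at a time. They show for $k\le3$ that, with suitable weights, the fit to all coalitions has exactly the Shapley values of the given game. Fumagalli, Witter, and Musco (2026) prove this for every $k$. The given game need not be close to $k$-additive. These theorems use only $n$ numbers out of a surrogate with about $n^k/k!$ parameters, and their conclusion is the same for $k=1$ as for any larger degree.

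Scores are often computed in order to remove players, and removal changes the scores of those who remain. If one of two redundant features is dropped, the other gains importance. A surrogate is itself a game, so it offers Shapley values for each of the $2^n$ subgames without further evaluations. This raises our question: *how accurate are the surrogate's Shapley values after players have left, and could any other use of the budget do better?*

**Contribution.** We answer both parts for arbitrary games.

- The $k$-additive fit also solves a second optimization problem. For every player, it gives the best polynomial of degree $k-1$ for predicting that player's Shapley value across subgames, subject to exactness on the grand coalition (Theorem 4.2).
- We derive an identity for the resulting error. It implies that the error is at most $1/k$ times the fitting error, with equality for some games (Theorem 4.3).
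- The error tends to zero with $k$, uniformly in $n$. Its worst case is $\Theta(1/k^2)$ for monotone games with payoffs in $[0,1]$ (Corollary 4.4), and $(\pi/2+o(1))/k$ without monotonicity (Theorem 4.5).
- Sampled $k$-additive surrogates are asymptotically minimax optimal among all adaptive randomized algorithms. This holds with the exact constant under a quadratic normalization (Theorem 5.1), and up to absolute constants for bounded games (Theorem 5.2).

## 2 Related Work

The least squares description of the Shapley value is due to Charnes et al. (1988) and underlies *KernelSHAP* (Lundberg and Lee 2017). Surrogates based on $k$-additive games (Grabisch 1997) appear in Pelegrina, Duarte, and Grabisch (2023) and in *SVA*$k_{\rm ADD}$ (Pelegrina, Kolpaczki, and Hüllermeier 2026). The coefficients of the fit studied here form the *Faith-Shap* index (Tsai, Yeh, and Ravikumar 2023). *PolySHAP* (Fumagalli, Witter, and Musco 2026) estimates this fit by leverage score sampling, following Musco and Witter (2025), and *OddSHAP* (Fumagalli et al. 2026) fits only the odd part of the game. Yan, Kroer, and Peysakhovich (2020) bound the Shapley error of a low-order surrogate by its error on coalition values. Uribarri and Matakos (2026) give lower bounds on the evaluations needed for exact Shapley values of $k$-additive games. These guarantees concern a fixed player set.

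The family of Shapley values of all subgames is a classical object (Hart and Mas-Colell 1989; Sprumont 1990). Zhang et al. (2023) give algorithms that update Shapley values after insertions and deletions, and Yang et al. (2026) do so under a locality assumption. We are not aware of earlier error bounds for recovering this family from one surrogate of an arbitrary game.

Amortized explainers (Jethani et al. 2022; Enouen and Liu 2025) learn Shapley values as functions of a model's input. For independent features, these functions are sums of orthogonal ANOVA terms, each divided by its order, so high orders are damped. Our factor $1/k$ has a similar flavor. That argument does not apply to subgames, because the corresponding terms are unanimity games, which are far from orthogonal.

Our proofs use several standard tools: the multilinear extension (Owen 1972), biased Fourier expansions (O'Donnell 2014), classical orthogonal polynomials (Szegő 1975), and harmonic multilinear polynomials (Sagan 2001; Filmus 2016). Our estimator is an importance-sampled version of the low-degree algorithm of Linial, Mansour, and Nisan (1993).

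## 3 The Shapley Value, Subgames, and $k$-Additivity

Section 3.1 recalls games and $k$-additivity. Section 3.2 introduces subgames and our error measure.

### 3.1 Cooperative Games and $k$-Additivity

A game on $N=\{1,\dots,n\}$, $n\ge2$, is a function $\nu:\mathcal P(N)\to\mathbb R$. We write $a=|A|$ and $\Delta_i\nu(A)=\nu(A\cup\{i\})-\nu(A\setminus\{i\})$. The Shapley value of player $i$ is

$$\phi_i(N,\nu)=\sum_{A\subseteq N\setminus\{i\}}\rho_A\,\Delta_i\nu(A),\qquad \rho_A=\frac{a!\,(n-a-1)!}{n!}.$$

Let $x_i(A)$ be the indicator of $i\in A$. The unanimity games $x_B=\prod_{i\in B}x_i$ form a basis, so every game is a multilinear polynomial. It is *$k$-additive* if its degree is at most $k$. We denote the space of these games by $\mathcal G_k$.

### 3.2 Subgames and Their Shapley Values

If only the players in $A$ remain, they play the restriction of $\nu$ to $\mathcal P(A)$. Let $\phi_i(A,\nu)$ be the Shapley value of $i\in A$ in this subgame. For $\nu=\sum_Bm_Bx_B$,

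$$\phi_i(A,\nu)=\sum_{B:\ i\in B\subseteq A}\frac{m_B}{|B|}.\tag{1}$$

A *scheme* $\psi$ assigns a number $\psi_i(A)$ to every pair with $i\in A\subsetneq N$. We write $\Phi\nu$ for the scheme of subgame Shapley values. Let $\mathrm{err}_j(\psi)$ be the average of $\sum_{i\in A}\psi_i(A)^2$ over the coalitions left by $j$ departures. We measure schemes by

$$\|\psi\|_\rho^2=\sum_{A\ne N}\rho_A\sum_{i\in A}\psi_i(A)^2=\sum_{j=1}^n\frac{\mathrm{err}_j(\psi)}{j}.$$

Subgames thus carry the weights of Shapley's own formula, which emphasize few departures. Errors are summed, not averaged, over players. This measure dominates

$$\|\psi\|_{\rm unif}^2=\frac1n\sum_{j=1}^n\mathrm{err}_j(\psi),$$

the mean error when players leave one by one in random order. All our upper bounds therefore hold for $\|\cdot\|_{\rm unif}$ too.

## 4 $k$-Additive Approximation of Subgames

We first analyze the fit to all coalitions and then turn to sampling.

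### 4.1 The $k$-Additive Optimization Problem

For $A\ne\emptyset,N$ let $\mu_A=\frac1{n-1}\binom{n-2}{a-1}^{-1}$, and put

$$\langle u,v\rangle_\mu=\sum_{A\ne\emptyset,N}\mu_A\,u(A)v(A).$$

Up to the factor $1/(n-1)$, these are the weights of *SVA*$k_{\rm ADD}$ and *KernelSHAP*.

**Definition 4.1.** For $1\le k\le n$, the *$k$-additive fit* $\nu_k$ minimizes $\|\nu-u\|_\mu$ over all $u\in\mathcal G_k$ with $u(\emptyset)=\nu(\emptyset)$ and $u(N)=\nu(N)$. Its *fitting error* and *subgame error* are

$$R_k=\|\nu-\nu_k\|_\mu^2,\qquad E_k=\|\Phi\nu-\Phi\nu_k\|_\rho^2 .$$

We impose both boundary constraints, as do *Faith-Shap*, *PolySHAP*, and the solver in the appendix of Pelegrina, Kolpaczki, and Hüllermeier (2026). We also define the equal split game $\nu_0(A)=\nu(\emptyset)+\frac an(\nu(N)-\nu(\emptyset))$ and $R_0=\|\nu-\nu_0\|_\mu^2$.

### 4.2 Optimality for Subgames

By (1), a $k$-additive game predicts each player's value by a polynomial of degree at most $k-1$ in the presence of the others. Although Definition 4.1 does not mention subgames, it selects the best such polynomial for all players at once.

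**Theorem 4.2.** *For every game $\nu$, every $1\le k\le n$, and every player $i$, the function $A\mapsto\phi_i(A,\nu_k)$ is the unique minimizer of*

$$\sum_{A:\ i\in A\ne N}\rho_A\big(\phi_i(A,\nu)-q(A)\big)^2$$

*among multilinear polynomials $q$ in $(x_j)_{j\ne i}$ of degree at most $k-1$ with $q(N)=\phi_i(N,\nu)$. In particular, $\nu_k$ minimizes $\|\Phi\nu-\Phi u\|_\rho$ among all $k$-additive games $u$ that have the correct Shapley values on $N$.*

The proof is in Appendix A.1. Feasibility of this minimizer is the known exactness theorem for the grand coalition. Its optimality is the new part.

### 4.3 The Subgame Error

Let $\mathcal D(u)=\sum_{i}\sum_{A\subseteq N\setminus\{i\}}\rho_A(\Delta_iu(A))^2$ be the total mean square of the marginal contributions in a game $u$.

**Theorem 4.3.** *For every game and every $1\le k\le n$,*

$$E_k=\sum_{\ell=k+1}^n\frac{\mathcal D(\nu_\ell-\nu_{\ell-1})}{\ell(\ell-1)}\ \le\ \sum_{\ell=k+1}^n\frac{R_{\ell-1}-R_\ell}{\ell-1}\ \le\ \frac{R_k}{k}.$$

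*If $n\ge2k+2$, equality holds throughout for $h_0=\prod_{j=1}^{k+1}(x_{2j-1}-x_{2j})$.*

The differences $R_{\ell-1}-R_\ell$ are the gains in fit that the elbow heuristic of Pelegrina, Kolpaczki, and Hüllermeier (2026) monitors to choose $k$. The theorem bounds the cost of ignoring them: a gain forgone at degree $\ell$ enters the subgame error with a factor of at most $1/(\ell-1)$.

**Corollary 4.4.** *Every monotone game with payoffs in $[0,1]$ satisfies $E_k\le\frac1{k(k+1)}$. The unanimity game $x_N$ on $n=8k^2$ players has $E_k\ge\frac1{16k^2}$.*

Both statements are proved in Appendix A.1. For general games with payoffs in $[0,1]$, the fitting error $R_k$ is unbounded in $n$ for every $k$, as the parity of the coalition size shows. The subgame error is nevertheless small.

**Theorem 4.5.** *Every game with payoffs in $[0,1]$ satisfies*

$$E_k\le\frac{\pi}{2k}+\frac{67+6\ln k}{k^2}.$$

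*The leading constant is optimal: the supremum of $kE_k$ over all $n\ge k$ and all such games tends to $\pi/2$ as $k\to\infty$.*

The proof is in Appendix A.2. As far as the Shapley values of its subgames are concerned, every bounded game is thus within squared error $\varepsilon$ of an $O(1/\varepsilon)$-additive game.

### 4.4 Approximating the Fit via Sampling

Let $\mathcal V$ be the space of games that vanish at $\emptyset$ and $N$. The subspace $\mathcal V_k=\mathcal V\cap\mathcal G_k$ has dimension $Q=\sum_{\ell=1}^k\binom n\ell-1$. Algorithm 1 estimates the coordinates of $\nu_k-\nu_0$ in this subspace. Its sampling probabilities are the leverage scores. They are positive and, by symmetry, depend only on coalition size.

> **Algorithm 1: Sampled $k$-additive surrogate**
>
> 1. **Input:** $(N,\nu)$, degree $k$, budget $T\ge3$.
> 2. Evaluate $\nu(\emptyset)$ and $\nu(N)$, which determine $\nu_0$.
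> 3. Compute a $\mu$-orthonormal basis $b_1,\dots,b_Q$ of $\mathcal V_k$.
> 4. Draw and evaluate $A_1,\dots,A_{T-2}\ne\emptyset,N$ independently with $p_A=\frac{\mu_A}{Q}\sum_qb_q(A)^2$.
> 5. Set $\hat c_q=\frac1{T-2}\sum_{j}\frac{\mu_{A_j}}{p_{A_j}}\,(\nu-\nu_0)(A_j)\,b_q(A_j)$ for all $q$.
> 6. **Output:** $\hat\nu=\nu_0+\sum_q\hat c_qb_q$, whose subgame values are given by (1).

**Proposition 4.6.** *Let $H_n=\sum_{j=1}^n1/j$. Algorithm 1 satisfies*

$$\mathbb E\,\|\Phi\nu-\Phi\hat\nu\|_\rho^2\le E_k+\frac{H_nQ}{T-2}\,R_0 .$$

*Moreover, every $u$ that is feasible in Definition 4.1 and has $\|\nu-u\|_\mu^2\le(1+\varepsilon)R_k$ satisfies*

$$\|\Phi\nu-\Phi u\|_\rho^2\le\big(k^{-1/2}+(\varepsilon H_n)^{1/2}\big)^2R_k .$$

The proof is in Appendix B.1. The second bound covers sampled regression. With $O(Q\log(Q/\delta)+Q/(\varepsilon\delta))$ leverage score samples, *PolySHAP* returns such a $u$ with probability $1-\delta$ (Fumagalli, Witter, and Musco 2026, Theorem 4.4).

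## 5 Comparison with Arbitrary Methods

Another method might choose coalitions adaptively, fit trees or networks, or use no surrogate at all. We therefore allow any randomized algorithm that evaluates at most $T$ coalitions and then outputs any scheme $\hat\psi$. For a class $\mathcal C$ of games, let

$$\mathrm{Risk}(\mathcal C,T)=\inf_{\text{algorithms}}\ \sup_{\nu\in\mathcal C}\ \mathbb E\,\|\hat\psi-\Phi\nu\|_\rho^2 .$$

### 5.1 Games of Bounded Norm

**Theorem 5.1.** *Let $\mathcal C_2$ be the class of $n$-player games with $R_0\le1$. For $k\ge1$, $n\ge2k+2$, and $T\ge3$,*

$$\frac1k\left(1-\frac{T}{\binom n{k+1}-\binom nk}\right)\le\mathrm{Risk}(\mathcal C_2,T)\le\frac1k+\frac{H_nQ}{T-2}.$$

*Hence, for every non-integer $\tau>1$,*

$$\lim_{n\to\infty}\mathrm{Risk}(\mathcal C_2,\lfloor n^\tau\rfloor)=\frac1{\lfloor\tau\rfloor},$$

*and Algorithm 1 with $k=\lfloor\tau\rfloor$ attains this limit.*

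The proof is in Appendix B.2. The optimal error is a staircase in the exponent of the budget. Throughout the range $n^k\log n\ll T\ll n^{k+1}$, no method has an asymptotically better worst case than the $k$-additive surrogate.

### 5.2 Games of Bounded Payoff

**Theorem 5.2.** *Let $\mathcal C_\infty$ be the class of $n$-player games with payoffs in $[0,1]$, and let $k\ge1$ and $n\ge4k+4$.*

1. *If $T\ge2+2kH_n^2Q$, then $\mathrm{Risk}(\mathcal C_\infty,T)\le70/k$.*
2. *If $T\le\frac13\binom n{k+1}$, then $\mathrm{Risk}(\mathcal C_\infty,T)\ge2^{-16}/k$, even if the error is measured by $\|\cdot\|_{\rm unif}$.*

*Thus, for every sufficiently small $\varepsilon$ and all large $n$, error $\varepsilon$ costs $n^{\Theta(1/\varepsilon)}$ evaluations in either norm.*

The proof is also in Appendix B.2.

Averaging over subgames cannot be avoided. Let $4$ divide $n$, and draw $B\subseteq N\setminus\{1\}$ of size $n/2$ uniformly. Set $\nu(A)=1$ if $1\in A\subseteq B\cup\{1\}$ and $a>n/4$, and $\nu(A)=0$ otherwise. Then $\phi_1(B\cup\{1\},\nu)\ge1/2$, but any given coalition has nonzero worth with probability at most $(2/3)^{n/4}$. Distinguishing $\nu$ from the zero game takes exponentially many evaluations, and so does being accurate on every subgame simultaneously.

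## 6 Conclusion

The weights that make a $k$-additive fit exact on the grand coalition also make it optimal across subgames. The degree $k$, which plays no role in the former property, determines the accuracy of the latter. The error decreases like $1/k$ for all bounded games, and no method with a comparable budget achieves a better rate.

**Limitations and future work.** Our results are theoretical, and we report no experiments. They average over the number of departing players, and sharp bounds for one prescribed number remain open. The constant $\pi/2$ is optimal for the $k$-additive fit, but we have not determined the best constant over all algorithms on bounded games. The sampling guarantees concern importance-weighted estimators and make no claim about the sampler of *SVA*$k_{\rm ADD}$. Finally, feature selection removes players according to their scores rather than at random. Guarantees along such paths would be a useful next step.

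## A Theoretical Analysis

We use the following notation.

- $P_k$ is the $\mu$-orthogonal projection of $\mathcal V$ onto $\mathcal V_k$. Thus $\nu_k=\nu_0+P_k(\nu-\nu_0)$.
- $\mathcal W_\ell$ is the orthogonal complement of $\mathcal V_{\ell-1}$ in $\mathcal V_\ell$. The increment $g_\ell=\nu_\ell-\nu_{\ell-1}$ lies in $\mathcal W_\ell$, and $\|g_\ell\|_\mu^2=R_{\ell-1}-R_\ell$.
- $\bar x=\frac1n\sum_ix_i$ and $y_B=\prod_{j\in B}(1-x_j)$.
- $\mathbb E_t$ averages over a coalition that contains each player independently with probability $t$.
- Integrals are over $t\in[0,1]$ unless indicated otherwise, and $\sigma=t(1-t)$.

The beta integral gives $\rho_A=\int t^a(1-t)^{n-a-1}$ and $\mu_A=\int t^{a-1}(1-t)^{n-a-1}$.

### A.1 Optimality and the Error Identity

Fix a player $i$. For functions $f,h$ of $(x_j)_{j\ne i}$, define

$$\langle f,h\rangle_i=\sum_{A\subseteq N\setminus\{i\}}\rho_Af(A)h(A),\qquad [f,h]_i=\sum_{A\subsetneq N\setminus\{i\}}\rho_{A\cup\{i\}}f(A)h(A).$$

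Then $\langle f,h\rangle_i=\int\mathbb E_t[fh]$. If $fh$ vanishes at $N\setminus\{i\}$, then also $[f,h]_i=\int\frac t{1-t}\mathbb E_t[fh]$.

Let $K$ be the linear map with $Kx_B=x_B/(|B|+1)$. By (1), $\phi_i(A\cup\{i\},u)=(K\Delta_iu)(A)$, and so

$$\|\Phi u\|_\rho^2=\sum_i[K\Delta_iu,K\Delta_iu]_i.\tag{2}$$

Checking on monomials shows that $(Kf)(N\setminus\{i\})=\langle f,1\rangle_i$. The polynomials of degree at most $d$ that vanish at $N\setminus\{i\}$ are spanned by the $y_B$ with $B\subseteq N\setminus\{i\}$ and $1\le|B|\le d$.

The following lemma links the three bilinear forms.

**Lemma A.1.** *Let $r\in\mathcal V$, let $f,h$ be functions of $(x_j)_{j\ne i}$, and let $\emptyset\ne B\subseteq N\setminus\{i\}$. Then*

$$\text{(a)}\quad\langle\Delta_ir,h\rangle_i=\langle r,(x_i-\bar x)h\rangle_\mu,\qquad\qquad\text{(b)}\quad[Kf,y_B]_i=\frac{\langle f,y_B\rangle_i}{|B|}.$$

*In particular, if $r\perp\mathcal V_k$, then $\langle\Delta_ir,h\rangle_i=0$ whenever $\deg h\le k-1$.*

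**Proof.** For (a), compare the coefficients of $r(A)$ for $A\ne\emptyset,N$. If $i\in A$, the left side has $\rho_{A\setminus\{i\}}h(A)=\mu_A(1-\frac an)h(A)$. If $i\notin A$, it has $-\rho_Ah(A)=-\mu_A\frac anh(A)$. Both agree with the right side. The final claim follows because $(x_i-\bar x)h\in\mathcal V_k$.

For (b), it suffices to take $f=x_C$. Both sides vanish if $C$ meets $B$. Otherwise, with $b=|B|$ and $c=|C|$, the claim reads

$$\frac1{c+1}\int t^{c+1}(1-t)^{b-1}=\frac1b\int t^c(1-t)^b,$$

which is integration by parts. ∎

**Proof of Theorem 4.2.** Put $f=\Delta_i(\nu-\nu_k)$. By Lemma A.1, $\langle f,h\rangle_i=0$ whenever $\deg h\le k-1$. Taking $h=1$ shows that the prediction error $Kf$ vanishes at $N\setminus\{i\}$. Hence $K\Delta_i\nu_k$ is feasible.

Any other feasible polynomial differs from it by a combination of $y_B$ with $1\le|B|\le k-1$. By Lemma A.1(b), $[Kf,y_B]_i=0$ for all these $B$. The form $[\cdot,\cdot]_i$ is positive definite on functions that vanish at $N\setminus\{i\}$, so Pythagoras' theorem gives optimality and uniqueness. Summing over $i$ gives the last statement. ∎

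**Proof of Theorem 4.3.** *The identity.* Let $\ell\ge2$, $d=\ell-1$, and $f=\Delta_ig_\ell$. Then $\deg f\le d$, and by Lemma A.1, $f$ is $\langle\cdot,\cdot\rangle_i$-orthogonal to all polynomials of degree below $d$. Hence

$$Kf=\sum_{1\le|B|\le d}\alpha_By_B$$

for some coefficients $\alpha_B$, and $[Kf,y_B]_i=0$ for $1\le|B|<d$. It follows that the functions $K\Delta_ig_\ell$, $\ell\ge2$, are pairwise $[\cdot,\cdot]_i$-orthogonal. Moreover,

$$[Kf,Kf]_i=\sum_{|B|=d}\alpha_B\frac{\langle f,y_B\rangle_i}{d}=\frac{\langle f,Kf\rangle_i}d=\frac{\langle f,f\rangle_i}{d(d+1)},$$

where the last step uses that $Kf-f/(d+1)$ has degree below $d$. Inserting $\nu-\nu_k=\sum_{\ell>k}g_\ell$ into (2) proves the identity.

*The inequalities.* It suffices to show $\mathcal D(g)\le\ell\|g\|_\mu^2$ for $g\in\mathcal W_\ell$. Define

$$Lu=\sum_i(x_i-\bar x)\Delta_iu .$$

This operator maps each $\mathcal V_\ell$ into itself. By Lemma A.1(a), $\langle r,Lu\rangle_\mu=\sum_i\langle\Delta_ir,\Delta_iu\rangle_i$ for $r,u\in\mathcal V$. So $L$ is self-adjoint on $\mathcal V$, preserves $\mathcal W_\ell$, and satisfies $\mathcal D(g)=\langle g,Lg\rangle_\mu$. For $|S|=\ell$,

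$$Lx_S=\ell x_S-\frac1n\sum_{i\in S}\ \sum_{j\notin S\setminus\{i\}}x_{(S\setminus\{i\})\cup\{j\}}+\text{terms of lower degree}.$$

Thus $L$ acts on the coefficients of degree $\ell$ as the matrix $\ell I-\frac1nW^\top W$, where $W$ is the inclusion matrix of $(\ell-1)$-sets in $\ell$-sets. An eigenvector of $L$ in $\mathcal W_\ell$ has degree exactly $\ell$. Its eigenvalue is therefore an eigenvalue of this matrix, and hence at most $\ell$.

*Equality.* Clearly $h_0\in\mathcal V_{k+1}$. A set $B$ with $|B|\le k$ misses one of the pairs $\{2j-1,2j\}$. Swapping that pair fixes $x_B$ and negates $h_0$, so $\langle h_0,x_B\rangle_\mu=0$. Hence $h_0\in\mathcal W_{k+1}$. Finally, $\sum_i\Delta_ih_0=0$ and $\sum_ix_i\Delta_ih_0=(k+1)h_0$, so $Lh_0=(k+1)h_0$. ∎

**Proof of Corollary 4.4.** The constant $\Delta_i\nu_1$ and the functions $\Delta_ig_\ell$, $\ell\ge2$, are $\langle\cdot,\cdot\rangle_i$-orthogonal and sum to $\Delta_i\nu$. Theorem 4.3 therefore gives $E_k\le\mathcal D(\nu)/(k(k+1))$. Since $0\le\Delta_i\nu\le1$, we have $\mathcal D(\nu)\le\sum_i\phi_i(N,\nu)\le1$.

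For $\nu=x_N$, the function $\Delta_i\nu$ is the indicator of $a=n-1$. Under $\langle\cdot,\cdot\rangle_i$, the size $a$ is uniform on $\{0,\dots,n-1\}$. By symmetry, $\Delta_ig_{d+1}$ is the component of this indicator along the orthonormal discrete Chebyshev polynomial $t_d(a)$. The endpoint value of this polynomial is given by (Szegő 1975, Section 2.8)

$$t_d(n-1)^2=(2d+1)\prod_{j=1}^d\frac{n-j}{n+j}.$$

Consequently,

$$E_k=\frac1n\sum_{d=k}^{n-1}\frac{2d+1}{d(d+1)}\prod_{j=1}^d\frac{n-j}{n+j}.$$

For $n=8k^2$ and $k\le d\le2k-1$, the product is at least $1-d(d+1)/n\ge1/2$, and the fraction before it is at least $1/k$. These $k$ terms give $E_k\ge1/(2n)$. ∎

### A.2 Games of Bounded Payoff

For $S\subseteq N$ write $s=|S|$. Let $G_S^u(t)$ be the mixed derivative $\partial_S$ of the multilinear polynomial $u$ at $(t,\dots,t)$. Taylor's formula gives $u=\sum_SG_S^u(t)\prod_{j\in S}(x_j-t)$. Under $\mathbb E_t$, these products are orthogonal with squared norms $\sigma^s$. Put $z_S=\sigma^{(s-1)/2}G_S^\nu$ for $S\ne\emptyset$. Then

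$$\sum_{S\ne\emptyset}z_S(t)^2=\frac{\mathrm{Var}_t(\nu)}\sigma,\qquad\mathcal D(u)=\sum_{S\ne\emptyset}s\int\sigma^{s-1}(G_S^u)^2.\tag{3}$$

For $s\ge1$, let $p_{s,0},p_{s,1},\dots$ be the orthonormal polynomials for the weight $\sigma^{s-1}$. The functions $Y_{s,\ell}=\sigma^{(s-1)/2}p_{s,\ell-s}$, $\ell\ge s$, are normalized associated Legendre functions. We use two classical facts (Szegő 1975, Chapter 4 and Theorem 7.3.3).

- For each $s$, they form an orthonormal basis of $L^2(0,1)$ and satisfy $\mathcal J_sY_{s,\ell}=\ell(\ell-1)Y_{s,\ell}$, where
$$\mathcal J_sz=-(\sigma z')'+\frac{(s-1)^2}{4\sigma}z.$$
- By Bernstein's inequality, the Legendre polynomial of degree $m\ge1$ has square at most $2/(\pi m\sin\theta)$ at $\cos\theta$. As $\sin\theta=2\sqrt\sigma$ for $\cos\theta=2t-1$, this gives $|Y_{1,\ell}|\le\sigma^{-1/4}$ for $\ell\ge2$.

For $z\in L^2(0,1)$ define

$$X_s(z)=\sum_{\ell\ge\max(s,k+1)}\frac{\big(\int zY_{s,\ell}\big)^2}{\ell(\ell-1)}.$$

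This is a nonnegative quadratic form with $X_s(z)\le k^{-2}\int z^2$.

**Lemma A.2.** *Every game satisfies $E_k=\sum_{S\ne\emptyset}s\,X_s(z_S)$.*

**Proof.** Fix $S\ne\emptyset$ and $\ell\ge2$. The polynomial $G_S^{g_\ell}$ has degree at most $\ell-s$ and is zero if $s>\ell$. For a polynomial $q$ of degree below $\ell-s$,

$$\int\sigma^{s-1}G_S^{g_\ell}q=\int\frac q\sigma\,\mathbb E_t\Big[g_\ell\prod_{j\in S}(x_j-t)\Big]=\langle g_\ell,h\rangle_\mu .$$

Here, by the beta integral, $h(A)$ arises from $q(t)\prod_{j\in S}(x_j(A)-t)$ by replacing each power $t^m$ with

$$\frac{a(a+1)\cdots(a+m-1)}{n(n+1)\cdots(n+m-1)}.$$

Since $a=\sum_jx_j(A)$, the game $h$ has degree at most $\ell-1$. For $A=\emptyset$ the replacement is evaluation at $t=0$, and for $A=N$ it is evaluation at $t=1$. So $h\in\mathcal V_{\ell-1}$, and the inner product vanishes.

Hence $G_S^{g_\ell}$ is a multiple of $p_{s,\ell-s}$. The remaining part $G_S^{\nu_1}$ of $G_S^\nu$ is constant for $s=1$ and zero otherwise. The multiple therefore equals $\int z_SY_{s,\ell}$, and this integral is zero for $\ell>n$. By (3),

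$$\mathcal D(g_\ell)=\sum_{1\le|S|\le\ell}s\Big(\int z_SY_{s,\ell}\Big)^2,$$

and Theorem 4.3 completes the proof. ∎

**Lemma A.3.** *For $s\ge2$ and $z\in L^2(0,1)$,*

$$sX_s(z)\le\int\Big(\frac{2\sqrt\sigma}k+2\min(k^{-2},4\sigma)\Big)z^2 .$$

**Proof.** Put $\alpha=k^{-2}$ and $\beta=4\sigma/(s-1)^2$. We first show $X_s(z)\le\int\beta z^2$. Let $Z$ be a finite partial sum of $X_s(z)$, and let

$$y=\sum_\ell\frac{\int zY_{s,\ell}}{\ell(\ell-1)}\,Y_{s,\ell}$$

over the same indices. Then

$$Z=\int zy=\int y\,\mathcal J_sy=\int\sigma(y')^2+\int\frac{y^2}\beta .$$

The boundary terms $\sigma yy'$ vanish because $y^2$ is a polynomial. By Cauchy–Schwarz, $Z^2\le\int\beta z^2\cdot\int y^2/\beta\le Z\int\beta z^2$, which gives the claim.

Now split $z=\frac\beta{\alpha+\beta}z+\frac\alpha{\alpha+\beta}z$. Apply the bound with $\alpha$ to the first part and the bound with $\beta$ to the second. Since $X_s(z_1+z_2)\le2X_s(z_1)+2X_s(z_2)$,

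$$X_s(z)\le\int\frac{2\alpha\beta}{\alpha+\beta}z^2 .$$

The harmonic mean is at most $\sqrt{\alpha\beta}$ and at most $2\min(\alpha,\beta)$. Hence $s$ times it is at most $(s-1)\sqrt{\alpha\beta}+2\min(\alpha,4\sigma)$, as required. ∎

**Proof of Theorem 4.5.** *Upper bound.* Payoffs in $[0,1]$ have variance at most $1/4$, so $\sum_Sz_S^2\le1/(4\sigma)$ by (3). We use $\int\sigma^{-1/2}=\pi$ and $\sigma\ge t/2$ for $t\le1/2$. By Lemma A.3, the sets with $s\ge2$ contribute to Lemma A.2 at most

$$\frac1{2k}\int\sigma^{-1/2}+\int_0^{1/2}\min\Big(\frac2{k^2t},4\Big)dt=\frac\pi{2k}+\frac{2+4\ln k}{k^2}.$$

For singletons, let $\delta=1/(2k^2)$. Split $z_{\{i\}}$ into its restriction $z_i^{\rm mid}$ to $[\delta,1-\delta]$ and the remainder $z_i^{\rm end}$. First,

$$\sum_iX_1(z_i^{\rm mid})\le\frac1{k^2}\int_\delta^{1-\delta}\frac{dt}{4\sigma}\le\frac{\ln(2k^2)}{2k^2}.$$

Second, Minkowski's inequality gives for every $\ell\ge2$

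$$\sum_i\Big(\int z_i^{\rm end}Y_{1,\ell}\Big)^2\le\Big(2\int_0^\delta\frac{\sigma^{-1/4}}{2\sqrt\sigma}\,dt\Big)^2\le\big(2^{3/4}\cdot4\delta^{1/4}\big)^2=\frac{32}k .$$

As $\sum_{\ell>k}\frac1{\ell(\ell-1)}=\frac1k$, we get $\sum_iX_1(z_i^{\rm end})\le32/k^2$. The singletons thus contribute at most $(64+\ln(2k^2))/k^2$. Adding both contributions proves the bound.

*Optimality of the constant.* We build a game whose terms in Lemma A.2 concentrate at degrees slightly above $k$. It is a parity whose length depends on the coalition size.

Fix $0<\varepsilon<1/2$. Choose finitely many disjoint closed intervals $I_j\subset(0,1)$, numbers $\sigma_j>0$, and smooth functions $\eta_j:[0,1]\to[0,1]$ supported in $I_j$, such that

$$|\sigma/\sigma_j-1|\le\varepsilon^2\ \text{ on }I_j,\qquad\sum_j\int\eta_j^2\sigma^{-1/2}\ge\pi-\varepsilon .$$

These choices do not depend on $k$. Asymptotic notation below refers to $k\to\infty$. Let

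$$m_j=\Big\lceil\frac{(1+\varepsilon)k}{2\sqrt{\sigma_j}}\Big\rceil,\qquad m=\max_jm_j,\qquad[m]=\{1,\dots,m\}.$$

For $n>m$, the following game has payoffs in $[0,1]$:

$$\nu(A)=\frac12+\frac12\sum_j\eta_j\Big(\frac{|A\setminus[m]|}{n-m}\Big)\prod_{i=1}^{m_j}\big(1-2x_i(A)\big).$$

Let $n\to\infty$ with $k$ fixed. The Bernstein polynomials of $\eta_j$ converge uniformly to $\eta_j$. So for $\emptyset\ne S\subseteq[m]$, the function $z_S$ converges uniformly to

$$\zeta_S=\sum_j\frac{\eta_j\,f_{j,S}}{2\sqrt\sigma},$$

where $f_{j,S}=(-2\sqrt\sigma)^s(1-2t)^{m_j-s}$ if $S\subseteq[m_j]$ and $f_{j,S}=0$ otherwise. The terms in Lemma A.2 are nonnegative and each $X_s$ is continuous. Hence

$$\sup E_k\ge\sum_{\emptyset\ne S\subseteq[m]}sX_s(\zeta_S).\tag{4}$$

The vector $f_j=(f_{j,S})_{S\subseteq[m_j]}$ is the $m_j$-th tensor power of the unit vector $(1-2t,-2\sqrt\sigma)$. Its squared entries are the law of a random set whose size is $\mathrm{Bin}(m_j,4\sigma)$. Therefore

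$$Z:=\sum_Ss\int\zeta_S^2=\sum_jm_j\int\eta_j^2\ge\frac{(\pi-\varepsilon)k}2,$$

where we used $(1+\varepsilon)\sqrt{1-\varepsilon^2}\ge1$. With $\kappa=(1+\varepsilon)^2k^2$, we claim that

$$\sum_Ss\int\big((\mathcal J_s-\kappa)\zeta_S\big)^2\le(\varepsilon^4+o(1))\,\kappa^2Z.\tag{5}$$

We treat the two parts of $\mathcal J_s$ separately.

- A unit vector is orthogonal to its derivative, so the product rule gives $\|f_j'\|=O(\sqrt k)$ and $\|f_j''\|=O(k)$ on $I_j$. As $s\le m=O(k)$, we obtain $\sum_Ss\int((\sigma\zeta_S')')^2=O(k^3)=o(\kappa^2Z)$.
- Under weights proportional to $sf_{j,S}^2$, the number $s-1$ is $\mathrm{Bin}(m_j-1,4\sigma)$. So $(s-1)^2/(4\sigma\kappa)$ converges to $\sigma/\sigma_j$ in mean square, uniformly on $I_j$. This limit is within $\varepsilon^2$ of $1$.

The triangle inequality now gives (5).

Draw a random index $\ell$ with probability $\frac1Z\sum_{S:\,s\le\ell}s(\int\zeta_SY_{s,\ell})^2$. Each $\zeta_S$ is smooth with compact support in $(0,1)$, so $\int(\mathcal J_s\zeta_S)Y_{s,\ell}=\ell(\ell-1)\int\zeta_SY_{s,\ell}$. By Parseval's identity, (5) states that

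$$\mathbb E\big(\ell(\ell-1)-\kappa\big)^2\le(\varepsilon^4+o(1))\kappa^2 .$$

Thus $|\ell(\ell-1)-\kappa|\le\varepsilon\kappa$ with probability at least $1-\varepsilon^2-o(1)$. On this event $\ell>k$, because $(1-\varepsilon)\kappa\ge k^2$. By (4),

$$k\sup E_k\ge\frac{(1-\varepsilon^2-o(1))\,kZ}{(1+\varepsilon)\kappa}\ge\frac{(1-\varepsilon^2-o(1))(\pi-\varepsilon)}{2(1+\varepsilon)^3}.$$

Letting $k\to\infty$ and then $\varepsilon\to0$ finishes the proof. ∎

## B Sampling and Lower Bounds

### B.1 Error of a Sampled Surrogate

**Lemma B.1.** *Every $u\in\mathcal V$ satisfies $\|\Phi u\|_\rho^2\le H_n\|u\|_\mu^2$.*

**Proof.** Write $P_1u=\sum_i\alpha_ix_i$, where $\sum_i\alpha_i=0$. Then $\|P_1u\|_\mu^2=\int\mathbb E_t[(P_1u)^2]/\sigma=\sum_i\alpha_i^2$, and

$$\|\Phi P_1u\|_\rho^2=\sum_i\alpha_i^2\sum_{a=1}^{n-1}\frac a{n(n-a)}=(H_n-1)\|P_1u\|_\mu^2 .$$

Theorem 4.3 with $k=1$ gives $\|\Phi(u-P_1u)\|_\rho\le\|u-P_1u\|_\mu$. The triangle inequality and Cauchy–Schwarz yield the claim. ∎

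**Proof of Proposition 4.6.** Let $r=\nu-\nu_0$. Each $\hat c_q$ is unbiased for $\langle r,b_q\rangle_\mu$, so $\mathbb E\hat\nu=\nu_k$. Furthermore,

$$\mathbb E\|\hat\nu-\nu_k\|_\mu^2\le\frac1{T-2}\sum_{A\ne\emptyset,N}\frac{\mu_A^2r(A)^2}{p_A}\sum_qb_q(A)^2=\frac{QR_0}{T-2}.$$

The first claim follows from the bias–variance decomposition and Lemma B.1.

For the second, Pythagoras' theorem gives $\|u-\nu_k\|_\mu^2\le\varepsilon R_k$. Combine Lemma B.1, Theorem 4.3, and the triangle inequality. ∎

### B.2 Lower Bounds for Arbitrary Methods

The next lemma is a standard argument from information-based complexity (see Traub, Wasilkowski, and Woźniakowski 1988).

**Lemma B.2.** *Let $\xi$ be a rotation-invariant, square-integrable random vector in a Euclidean space of dimension $D$. Every estimate $\hat\xi$ based on at most $T$ adaptively chosen linear measurements satisfies $\mathbb E\|\hat\xi-\xi\|^2\ge(1-T/D)\,\mathbb E\|\xi\|^2$.*

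**Proof.** Assume $T<D$ and condition on the algorithm's own randomness. We may assume that it takes exactly $T$ measurements, along orthonormal directions. By induction, given the first $j$ answers, the component of $\xi$ orthogonal to the first $j$ directions is rotation-invariant in their orthogonal complement. The next measurement thus removes a fraction $1/(D-j)$ of its expected squared norm. After $T$ steps, the remaining component has conditional mean zero and expected squared norm $(1-T/D)\mathbb E\|\xi\|^2$. ∎

The lemma also covers estimates in a larger Euclidean space, since projecting them only reduces the error.

Put $s=k+1$, and let $\mathcal H$ be the span of the games $\pi h_0$ obtained from $h_0$ by permuting the players. This is the Specht module of shape $(n-s,s)$, an irreducible representation of the symmetric group of dimension $D=\binom ns-\binom n{s-1}$ (Sagan 2001; Filmus 2016). By Schur's lemma, every permutation-invariant quadratic form on $\mathcal H$ is a multiple of $\|\cdot\|_\mu^2$.

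**Proof of Theorem 5.1.** The upper bound follows from Proposition 4.6 and $E_k\le R_k/k\le R_0/k$.

The form $\|\Phi h\|_\rho^2$ is permutation-invariant. By the equality case of Theorem 4.3, it equals $\|h\|_\mu^2/k$ on all of $\mathcal H$. Draw $\nu$ uniformly from the $\mu$-unit sphere of $\mathcal H$. Then $R_0=1$, and $\Phi\nu$ is uniform on the sphere of radius $k^{-1/2}$ in $\Phi\mathcal H$. Each evaluation of $\nu$ is a linear measurement of $\Phi\nu$, so Lemma B.2 gives the lower bound.

For the limit, take $k=\lfloor\tau\rfloor$. Then $H_nQ=o(n^\tau)$ and $n^\tau=o(D)$. ∎

**Proof of Theorem 5.2.** For payoffs in $[0,1]$ we have $R_0\le\sum_A\mu_A=2H_{n-1}$, and Theorem 4.5 gives $E_k\le69/k$. Part 1 follows from Proposition 4.6.

For part 2, we normalize a Gaussian element of $\mathcal H$ at each coalition size and then clip it. Throughout, $\|\cdot\|$ denotes $\|\cdot\|_{\rm unif}\le\|\cdot\|_\rho$.

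*The Gaussian game.* Let $v(a)$ be the fraction of coalitions of size $a$ that contain exactly one player from each of the $s$ pairs of $h_0$. It is proportional to $\prod_{j=0}^{s-1}(a-j)(n-a-j)$, so it is positive and increasing for $s\le a\le n/2$. Set $F(a)=v(a)^{-1/2}$ for $n/4\le a\le n/2$, and $F(a)=0$ otherwise. With independent standard normal variables $\xi_\pi$, let

$$h=\frac1{\sqrt{n!}}\sum_\pi\xi_\pi\,\pi h_0,\qquad u(A)=F(a)h(A).$$

Then $u(A)$ is standard normal for $n/4\le a\le n/2$ and zero otherwise. The law of $h$ is permutation-invariant, so $h$ is an isotropic Gaussian in $\mathcal H$. The form $h\mapsto\|\Phi(Fh)\|^2$ is invariant too. Hence $\Phi u$ is an isotropic Gaussian in the image of $\mathcal H$, with $\mathbb E\|\Phi u\|^2=\|\Phi(Fh_0)\|^2$.

*Its subgame values are large.* Let $3n/8\le a\le n/2$, and let $A$ contain exactly one player from each pair. Call the set of these $s$ players $S$. On subsets of $A$, the game $Fh_0$ equals $\pm Fx_S$. For $i\in S$ we get

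$$|\phi_i(A,Fh_0)|=\tfrac1s\,\mathbb EF(J),$$

where $J$ is the position of the last member of $S$ in a random order of $A$. We have $\Pr(J<n/4)\le(n/(4a))^s\le4/9$, and $F(J)\ge F(a)$ whenever $J\ge n/4$. So $|\phi_i(A,Fh_0)|\ge F(a)/(2s)$, and

$$\mathrm{err}_{n-a}(\Phi(Fh_0))\ge v(a)\cdot s\cdot\frac{F(a)^2}{4s^2}=\frac1{4s}.$$

There are at least $\lfloor n/8\rfloor\ge n/16$ such sizes. Hence $\mathbb E\|\Phi u\|^2\ge1/(64s)\ge1/(128k)$. In particular, $h\mapsto\Phi(Fh)$ is injective on $\mathcal H$, and evaluations of $u$ are linear measurements of $\Phi u$.

Since $n\ge4s$, we have $D\ge\frac23\binom ns\ge2T$. By Lemma B.2, every scheme $\tilde\psi$ computed from $T$ evaluations of $u$ satisfies

$$\big(\mathbb E\|\tilde\psi-\Phi u\|^2\big)^{1/2}\ge\frac1{16\sqrt k}.\tag{6}$$

*Clipping.* Let $\bar u$ be $u$ clipped to $[-4,4]$, and let $\nu=\frac12+\bar u/8\in\mathcal C_\infty$. The coalitions with $n/4\le a\le n/2$ have total weight $\sum_a\frac n{a(n-a)}\le2$. A standard normal $\xi$ satisfies $\mathbb E(|\xi|-4)_+^2\le e^{-8}$. Thus

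$$\mathbb E\|u-\bar u\|_\mu^2\le2e^{-8}<2^{-10}.$$

Let $\Pi$ be the orthogonal projection, for $\|\cdot\|$, onto the schemes orthogonal to $\Phi\mathcal G_k$. For $|B|\le k$, some transposition fixes $x_B$ and negates $F\cdot\pi h_0$. The schemes of these two games are therefore orthogonal, and $\Pi\Phi u=\Phi u$. Theorem 4.3, applied to $w=\bar u-u\in\mathcal V$, gives

$$\|\Pi\Phi w\|\le\|\Phi(w-P_kw)\|\le\|w\|_\mu/\sqrt k .$$

Let $\hat\psi$ be the output of any algorithm on $\nu$. Each evaluation of $\nu$ can be simulated by one evaluation of $u$, so (6) applies to $\tilde\psi=8\Pi\hat\psi$. Since $\tilde\psi-\Phi u=8\Pi(\hat\psi-\Phi\nu)+\Pi\Phi w$,

$$\frac1{16\sqrt k}\le8\big(\mathbb E\|\hat\psi-\Phi\nu\|^2\big)^{1/2}+\frac1{32\sqrt k}.$$

Hence $\mathbb E\|\hat\psi-\Phi\nu\|^2\ge2^{-16}/k$ on average over the random game $\nu$, and the worst case over $\mathcal C_\infty$ is at least as large. ∎
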